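\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Lim}{Lim}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Limit points of the Rakhmanov densities and recurrence
coefficients of orthogonal polynomials with a generic weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mu$ be any finite positive measure on the real line with compact
infinite support. For a Baire generic positive weight $g\in L^1(\mu)$,
all the limit points of the recurrence coefficients and of the
Rakhmanov densities of $g\mu$ are found. The right limits are exactly
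the Jacobi matrices which have their spectrum in the essential support
of $\mu$ and are reflectionless on $\{\mu'>0\}$. A converse of the
Denisov--Rakhmanov theorem is also obtained: if the recurrence
coefficients of $g\mu$ converge for every $g$ uniformly close to $1$,
then the essential support is a point, or an interval on which
$\mu'>0$ almost everywhere.
\end{abstract}

\section{Introduction}

Let $\mu$ be a finite positive measure on $\R$ whose support $S$ is
compact and infinite. Its orthonormal polynomials $p_n(x)=p_n(x;\mu)$
satisfy
\[
 xp_n=a_{n+1}p_{n+1}+b_np_n+a_np_{n-1},\qquad a_0=0,\quad a_1,a_2,\ldots>0,
\]
and the probability measures $\rho_n=p_n^2\,\mu$ are called its
Rakhmanov densities. Dehesa, Olmos and Y\'a\~nez \cite{DOY} studied how
$\rho_n$ responds when the weight is multiplied by a factor
$t(x)^\theta$. They computed the Fisher information with respect to
$\theta$ for the classical families and proposed to develop the subject
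beyond the Askey scheme; see also \cite{DOM}.

The Fisher information describes an infinitesimal change of the weight
at a fixed degree. We consider the corresponding global question:
\emph{if $\mu$ is replaced by $g\mu$, with $g$ positive and integrable,
what can $\rho_n$, $a_n$ and $b_n$ do as $n\to\infty$?}

Two sets do not depend on $g$. One is the essential support $K$, the
set of accumulation points of $S$. The other is
$\Sigma=\{x\in K:\mu'(x)>0\}$, defined up to Lebesgue null sets, where
$\mu'$ is the density of the absolutely continuous part. The behaviour
at large degree is recorded by the set $\Lim(\mu)$ of right limits.
These are the two-sided Jacobi matrices with entries
$\lim_i a_{n_i+k}$ and $\lim_i b_{n_i+k}$, $k\in\Z$, for some
$n_i\to\infty$. The following facts are known.

\begin{enumerate}
\item Convergence on an interval. If $K=[b-2a,b+2a]$ and $\mu'>0$
a.e.\ on $K$, then $a_n\to a$ and $b_n\to b$. This is the theorem of
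Rakhmanov \cite{RAK} and Denisov \cite{DEN}; see \cite{DKS} for
periodic spectra. For an individual measure the condition $\mu'>0$ is
far from necessary \cite{LUB,TOT}.

\item Spectrum. Every right limit has its spectrum in $K$ \cite{LS}.

\item Absence of reflection. Every right limit is reflectionless on
$\Sigma$, in the sense of Eq.~(\ref{refl}) below. This is Remling's
theorem \cite[Theorem 1.4]{REM}.

\item Weak limits. Simon \cite{SIM} characterized the convergence of
$\rho_n$ in terms of $a_n$ and $b_n$. On the unit circle, Khrushchev
\cite{KH1,KH2} studied the set of limit points of $\rho_n$ and gave
examples in which it contains every probability measure.
\end{enumerate}

Let $\mathcal R(K,\Sigma)$ be the set of two-sided Jacobi matrices
allowed by items 2 and 3. We prove that there is no other restriction,
and that a single weight realizes all the possibilities:
\begin{equation}\label{main}
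 \Lim(g\mu)=\mathcal R(K,\Sigma)
\end{equation}
for a dense $G_\delta$ set of positive $g\in L^1(\mu)$. Nothing is
assumed about $K$, $\Sigma$ or the singular part of $\mu$. For the same
$g$, the limit points of the Rakhmanov densities are precisely the
probability measures on $K$ whose Hilbert transform vanishes a.e.\ on
$\Sigma$.

The closest earlier result known to us is due to Poltoratski and
Remling \cite{PR}. They approximated any reflectionless matrix by
periodic ones, and we borrow their way of rounding off the Krein
function. Periodic approximation does not give (\ref{main}), because
our measures must stay close to $\mu$ in norm and must live on $S$,
which may contain no interval. We use instead a family of weights with
finitely many parameters, which are adjusted by a fixed point argument.
The change of weight is then imitated by point masses of small total
mass. The error is controlled, uniformly in the degree, by the Fisher
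information of \cite{DOY}.

Section 2 contains the notation and five lemmas on changes of the
measure. Eq.~(\ref{main}) and its corollaries are proved in Section 3.
Section 4 treats singular measures and the converse of item 1. Some
conclusions and open problems close the paper.

\section{Some properties of orthogonal polynomials under a change of
the measure}

Fix $R$ with $S\subset(-R,R)$. The letters $\tau$ and $\lambda$ denote
finite positive measures with infinite support in $(-R,R)$, and
$\|\tau\|$ is the total variation norm. We write $|E|$ for Lebesgue
measure, $\mathcal P_n$ for the polynomials of degree less than $n$,
and $\mathcal K_n(x,y)=\sum_{j<n}p_j(x)p_j(y)$. A \emph{gap} of a
compact set is a bounded component of its complement.

Let $\mathcal J$ be the set of operators
$(Wu)_k=a_{k+1}u_{k+1}+b_ku_k+a_ku_{k-1}$ on $\ell^2(\Z)$ with
$a_k\ge0$, $b_k\in\R$ and $\|W\|\le R$. It is compact and metrizable
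under entrywise convergence. We call $W$ \emph{irreducible} if all
$a_k>0$. The matrix $J_n(\tau)\in\mathcal J$ has the entries
$a_{n+k}(\tau)$ and $b_{n+k}(\tau)$, taken as zero when $n+k<0$. Thus
$\Lim(\tau)$ is the set of limit points of $J_n(\tau)$.

We recall some standard facts; see \cite[Chapter 2]{TES} and
\cite[Section 2]{PR}. Let $\rho$ be the spectral measure of $W$ for the
basis vector $e_0$. Let $\nu_+$ and $\nu_-$ be the spectral measures of
the restrictions of $W$ to $k\ge1$ and to $k\le-1$, for the vectors
$a_1e_1$ and $a_0e_{-1}$. Put $\nu=\nu_++\nu_-$ and
\[
 M_+(z)=\int\frac{d\nu_+(x)}{x-z},\qquad
 M_-(z)=z-b_0+\int\frac{d\nu_-(x)}{x-z}.
\]
Then
\begin{equation}\label{G}
 G(z):=\int\frac{d\rho(x)}{x-z}=\frac{-1}{M_+(z)+M_-(z)}
 =\frac1{R-z}\exp\int_{-R}^R\frac{\xi(x)\,dx}{x-z},
\end{equation}
where $\xi(x)=\pi^{-1}\arg G(x+i0)$ is the Krein function. A
superscript will indicate the matrix when necessary. All these objects
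depend weakly continuously on $W$. No other element of $\mathcal J$
shares the \emph{data} $(b_0,\nu_+,\nu_-)$ of an irreducible matrix.
For $W=J_n(\tau)$ we have $\rho=p_n^2\tau$ and
\begin{equation}\label{Mpq}
 M_-=a_{n+1}\frac{p_{n+1}}{p_n},\qquad
 M_+=-a_{n+1}\frac{q_{n+1}}{q_n},\qquad
 q_n(z)=\int\frac{p_n(x)\,d\tau(x)}{x-z},
\end{equation}
where $a_{n+1}(p_nq_{n+1}-p_{n+1}q_n)=1$.

Eq.~(\ref{G}) gives a bijection between the probability measures $\rho$
on $[-R,R]$ and the measurable functions $0\le\xi\le1$. It also shows
that $\xi$ determines $b_0$ and $\nu$. A compact set $F$ contains
$\supp\rho$ if and only if $\xi=0$ to the left of $F$, $\xi=1$ to the
right of $F$, and
\begin{equation}\label{step}
 \xi=\chi_{(-\infty,y_\Gamma)}\quad\mbox{on }\Gamma
\end{equation}
for every gap $\Gamma$ of $F$, with some $y_\Gamma\in\overline\Gamma$.
An isolated jump of $\xi$ from $1$ to $0$ is a simple zero of $G$, and
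one from $0$ to $1$ is a simple pole.

The matrix $W$ is \emph{reflectionless} on a Borel set $E$ if
\begin{equation}\label{refl}
 M_+(x+i0)=-\overline{M_-(x+i0)}\quad\mbox{for a.e. }x\in E.
\end{equation}
Equivalently, $\xi=1/2$ and $\nu_+'=\nu_-'$ a.e.\ on $E$. These
densities are then positive a.e.\ on $E$, so $W$ is irreducible if
$|E|>0$.

The first lemma extends the computation of the Fisher information in
\cite[Lemma 2 and Theorem 1]{DOY} to a general measure. A bound of the
same kind for $a_n$ is in \cite[Lemma 3.4]{BGVY}.

\begin{lemma}\label{fisher}
Let $h$ be a bounded real Borel function, and let
$\varphi_n=e^{\theta h/2}p_n(\cdot\,;e^{\theta h}\tau)\in L^2(\tau)$.
The Fisher information of the Rakhmanov density $\varphi_n^2\tau$ is
\begin{equation}\label{var}
 I_n(\theta):=4\|\partial_\theta\varphi_n\|^2
 =\int h^2\varphi_n^2\,d\tau-\Big(\int h\varphi_n^2\,d\tau\Big)^2.
\end{equation}
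For bounded $f$, the functions
$\theta\mapsto\langle f\varphi_n,\varphi_k\rangle$ are Lipschitz with
constant $\|f\|_\infty\|h\|_\infty$. In particular, corresponding
entries of $J_n(e^h\tau)$ and $J_n(\tau)$ differ by at most
$R\|h\|_\infty$.
\end{lemma}

\begin{proof}
The $\varphi_k$ form an orthonormal basis, so the matrix
$\langle\partial_\theta\varphi_n,\varphi_k\rangle$ is antisymmetric.
Moreover $\partial_\theta\varphi_n-\frac12h\varphi_n$ is a combination
of $\varphi_0,\ldots,\varphi_n$. With
$h_{nk}=\langle h\varphi_n,\varphi_k\rangle$ we obtain
\begin{equation}\label{der}
 \partial_\theta\varphi_n=\frac12\sum_{k>n}h_{nk}\varphi_k
 -\frac12\sum_{k<n}h_{nk}\varphi_k .
\end{equation}
Parseval's identity gives (\ref{var}). Hence
$\|\partial_\theta\varphi_n\|\le\|h\|_\infty/2$, which implies the
Lipschitz bound. For the last assertion take $f(x)=x$.
\end{proof}

Next we need Remling's theorem for a varying measure. Part (b) below is
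known \cite{REM,PR}. The use of the Schwarz inequality in (a) goes back
to the proof of Rakhmanov's theorem in \cite{MNT}.

\begin{lemma}\label{remling}
Let $W_i\to W$ in $\mathcal J$.

(a) If $W_i=J_{n_i}(\tau_i)$ with $n_i\to\infty$ and
$\|\tau_i-\tau\|\to0$, then $W$ is reflectionless on $\{\tau'>0\}$.

(b) If $W_i$ is reflectionless on $E_i$ and $|E\setminus E_i|\to0$,
then $W$ is reflectionless on $E$.
\end{lemma}

\begin{proof}
For $\zeta=c+iv$ with $v>0$, let $\beta_\zeta$ be $\pi/v$ times the
spectral measure of $W$ for the vector $a_1e_1+\zeta e_0$. The Cauchy
transform of that spectral measure is
\[
 \frac{M_+M_-+2cM_+-|\zeta|^2}{M_++M_-}
 =c+\frac{(M_+-c)(M_-+c)-v^2}{M_++M_-}.
\]
With $s_\pm=\operatorname{Im}M_\pm(x+i0)$ we have, almost everywhere,
\[
 \beta_\zeta'=\frac{|M_+-c|^2s_-+|M_-+c|^2s_++v^2(s_++s_-)}
 {v\,|M_++M_-|^2}.
\]
Minimizing first in $c$ and then in $v$, we find
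$\inf_\zeta\beta_\zeta'=2\sqrt{s_+s_-}/|M_++M_-|$. This number is at
most $1$, with equality exactly when $M_+=-\overline{M_-}$. A countable
dense set of $\zeta$ gives the same infimum. Therefore $W$ is
reflectionless on $E$ if and only if
\begin{equation}\label{crit}
 \beta_\zeta(\Delta)\ge|\Delta\cap E|
 \quad\mbox{for all $\zeta$ and all compact intervals }\Delta.
\end{equation}
Since $\limsup_i\beta_\zeta^{W_i}(\Delta)\le\beta_\zeta^W(\Delta)$,
part (b) follows.

For $J_n(\tau)$ we have $\beta_\zeta=(\pi/v)|u|^2\tau$, where
$u=a_{n+1}p_{n+1}+\zeta p_n$. We use the classical identity
\[
 \frac v\pi\int_\R\frac{|q|^2}{|u|^2}\,dx=\int|q|^2\,d\tau,
 \qquad q\in\mathcal P_{n+1}.
\]
(Both sides have the reproducing kernel $\mathcal K_{n+1}$; see
\cite[Theorem 19]{DB}.) We apply it to $\tau_i$ and a fixed polynomial
$q$. For large $i$ the Schwarz inequality gives
\[
 \Big(\int_\Delta|q|\sqrt{\tau_i'}\,dx\Big)^2
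 \le\beta_\zeta^{W_i}(\Delta)\int|q|^2\,d\tau_i .
\]
In the limit the same inequality holds for $\tau$ and $W$, and by
density it extends to all $q\in L^2(\tau)$. Let $E$ be $\{\tau'>0\}$
minus a null set carrying the singular part of $\tau$. The choice
$q=\chi_{\Delta\cap E}/\sqrt{\tau'}$ gives (\ref{crit}).
\end{proof}

The following lemma is the main step. It places a zero of $p_n$, or of
$q_n$, at each of finitely many given points. The essential feature is
that the bound $T$ depends neither on $\lambda$ nor on $n$.

\begin{lemma}\label{control}
Given $k\ge0$ and $\delta>0$, there is an integer
$\kappa=\kappa(k,\delta,R)$ with the following property. Let
$y_1<\dots<y_k$. Let $E$ (compact) and $X$ (finite) be disjoint subsets
of $(-R,R)$ at distance at least $\delta$ from the $y_j$. Suppose that
$X$ has $\kappa$ points in each of the components $C_0<\dots<C_k$ of
$\R\setminus\{y_1,\ldots,y_k\}$. For $t\in\R^k$ put
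$h_t=\sum_jt_j\chi_{(-\infty,y_j)}$.

Then there is $T<\infty$ such that, for all signs $\sigma_j=\pm$, all
$\lambda$ supported in $E$ and all $n\ge\#X$, one can find $|t|\le T$
and $\gamma_x>0$ for which the matrix
\[
 J_n\Big(e^{h_t}\Big(\lambda+\sum_{x\in X}\gamma_x\delta_x\Big)\Big)
\]
has each $y_j$ as a pole of $M_{\sigma_j}$ and not of $M_{-\sigma_j}$.
For fixed $\lambda$, the $\gamma_x$ tend to $0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Let $\tau=\lambda+\sum\gamma_x\delta_x$. Consider $n$ random points
with law proportional to $\prod_{i<j}(z_i-z_j)^2\prod_id\tau(z_i)$.
They form a determinantal process with kernel $\mathcal K_n$
\cite{KON}. In particular, the occupations of two atoms have
nonpositive covariance. If $f$ is Lipschitz on $E\cup X$, the
Christoffel--Darboux formula gives
\begin{equation}\label{lip}
 \Var\sum_if(z_i)=\frac12\iint(f(x)-f(y))^2\mathcal K_n(x,y)^2\,
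 d\tau(x)\,d\tau(y)\le R^2\operatorname{Lip}(f)^2 .
\end{equation}
Let $A$ be the occupied subset of $X$, let $\mathbf z$ be the set of
points lying in $E$, and let $N_j$ be the number of points to the left
of $y_j$. Write $N=(N_1,\ldots,N_k)$.

\emph{Step 1: the masses.} The partition function has the form
$\mathcal Z=\sum_{A\subset X}c_A\prod_{x\in A}\gamma_x$, with all
$c_A>0$. Hence
\[
 \log\mathcal Z-\frac12\sum_x\log\gamma_x\ \ge\
 \log\min_Ac_A+\frac12\sum_x|\log\gamma_x|,
\]
and the left side attains its minimum. We take $\gamma$ to be a
minimizer. Then $\Pb(x\in A)=\gamma_x\mathcal K_n(x,x)=1/2$ for every
$x\in X$. If $q\in\mathcal P_n$ equals $1$ at $x$ and $0$ on the rest
of $X$, then $\mathcal K_n(x,x)\ge(\gamma_x+\int q^2d\lambda)^{-1}$, so
$\gamma_x\le\int q^2d\lambda$. By the Weierstrass theorem,
$\gamma_x\to0$ as $n\to\infty$.

\emph{Step 2: a lower bound for probabilities.} Fix an integer
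$L\ge3+R^2/\delta^2$, and $m^0\in\Z^k$ with $|m_j^0-\Ex N_j|\le1$. We
claim that
\begin{equation}\label{lower}
 \Pb(N=m)\ge c\quad\mbox{for all }m\in\Z^k\mbox{ with }
 \max_j|m_j-m_j^0|\le L,
\end{equation}
where $c\in(0,1)$ does not depend on $\lambda$ or $n$.

Given $\mathbf z$, the set $A$ has $n-\#\mathbf z$ elements. Its
conditional law is proportional to $D(A)\exp\sum_{x\in A}U_x$, where
$D(A)$ is the squared Vandermonde determinant of $A$ and
\[
 U_x=\log\gamma_x+2\sum_{z\in\mathbf z}\log|x-z| .
\]
Let $D^*$ be the largest ratio of two values of $D$. By (\ref{lip})
there is $C=C(E,X,R)$ such that the event
$\Omega=\{|U_x-\Ex U_x|\le C\mbox{ for all }x\in X\}$ has probability
at least $7/8$. For $x\ne x'$ we have $\Pb(x'\in A,\,x\notin A)\ge1/4$.
Comparing each such $A$ with the set obtained by exchanging $x'$ for
$x$, we get
\[
 \frac18\le\Pb(x'\in A,\ x\notin A,\ \Omega)
 \le D^*\exp(\Ex U_{x'}-\Ex U_x+2C).
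\]
Thus $|U_x-U_{x'}|\le C':=4C+\log(8D^*)$ on $\Omega$. On $\Omega$,
therefore, every subset of $X$ of the correct size has conditional
probability at least $c_1=(2e^{C'})^{-\#X}/D^*$.

Put $m_0=N_0=0$ and $m_{k+1}=N_{k+1}=n$. The event $N=m$ says that
$\#(A\cap C_j)=r_j$ for $0\le j\le k$, where
\[
 r_j:=m_{j+1}-m_j-\#(\mathbf z\cap C_j)
 =\#(A\cap C_j)+(m_{j+1}-N_{j+1})-(m_j-N_j).
\]
The first expression shows that the $r_j$ depend only on $\mathbf z$
and add up to $n-\#\mathbf z$. In the second one, $\#(A\cap C_j)$ has
mean $\kappa/2$ and variance at most $\kappa/4$, while
$\Var N_j\le R^2/(2\delta)^2$ by (\ref{lip}). Hence
\[
 \big(\Ex(r_j-\kappa/2)^2\big)^{1/2}\le\sqrt\kappa/2+2(L+1)+R/\delta .
\]
We choose $\kappa=\kappa(k,\delta,R)$ so large that all the $r_j$ lie
in $[0,\kappa]$ with probability at least $7/8$. When they do, some
subset of $X$ of the correct size gives $N=m$. This proves
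(\ref{lower}) with $c=3c_1/4$.

\emph{Step 3: the phases.} In this step $p_n$ and $M_\pm$ refer to
$\tau_t=e^{h_t}\tau$, and $\Ex_t$ is the corresponding expectation.
Define the continuous increasing function $\phi_-(y)$ by
$\cot\pi\phi_-(y)=-M_-(y)$ and $\phi_-(-\infty)=0$. Its integer part is
the number $Z(y)$ of zeros of $p_n$ in $(-\infty,y]$.

By (\ref{Mpq}) and the identity following it, $M_+(y_j)$ and
$-M_-(y_j)$ are distinct points of $\R\cup\{\infty\}$. So there is a
unique $\phi_+(y_j)\in(\phi_-(y_j),\phi_-(y_j)+1)$ with
$\cot\pi\phi_+(y_j)=M_+(y_j)$. The vector $\Phi(t)$ with components
$\phi_{\sigma_j}(y_j)$ is continuous in $t$. The conclusion of the
lemma holds as soon as $\Phi(t)\in\Z^k$.

The compression of multiplication by $x$ to $\mathcal P_n$ has the
zeros $x_l$ of $p_n$ as eigenvalues. Its orthonormal eigenvectors
$\psi_l$ satisfy
\[
 \sum_l\int(x-x_l)^2\psi_l^2\,d\tau_t=a_n^2\le R^2,\qquad
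 \Ex_tN_j=\sum_l\int_{x<y_j}\psi_l^2\,d\tau_t .
\]
If $x\in E\cup X$ and $y_j$ lies between $x$ and $x_l$, then
$|x-x_l|\ge\delta$. Hence $|Z(y_j)-\Ex_tN_j|\le R^2/\delta^2$, and
\begin{equation}\label{phase}
 |\Phi_j(t)-\Ex_tN_j|\le2+R^2/\delta^2\le L-1 .
\end{equation}

\emph{Step 4: the parameters.} The function
$\Lambda(t)=\log\Ex\,e^{t\cdot(N-m^0)}$ is convex, vanishes at $0$ and
has gradient $\Ex_tN-m^0$. By (\ref{lower}),
\[
 t\cdot\nabla\Lambda(t)\ge\Lambda(t)\ge L\sum_j|t_j|+\log c .
\]
Together with (\ref{phase}) this gives
$t\cdot(\Phi(t)-m^0)\ge|t|+\log c$. The right side vanishes on the
sphere $|t|=T:=\log(1/c)$. By Brouwer's theorem, $\Phi(t)=m^0$ for some
$|t|\le T$.
\end{proof}

The factor $e^{h_t}$ is not close to $1$. The next lemma allows us to
replace it by a rational function, and part (a) of Lemma \ref{masses}
will then replace a polynomial factor by point masses.

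\begin{lemma}\label{runge}
Let $E\subset\R$ be compact and let $x^*\notin E$ be an accumulation
point of $K$. The functions $\log|Q/\widetilde Q|$, where $Q$ and
$\widetilde Q$ are real polynomials with all their zeros in
$K\setminus E$, are dense in $C(E;\R)$.
\end{lemma}

\begin{proof}
Their closure $\mathcal A$ is an additive group containing the
constants. Choose $x^*+s_i\in K\setminus E$ with $0\ne s_i\to0$. For
large $i$, $\mathcal A$ contains
\[
 \log\left|\frac{x-x^*}{x-x^*-s_i}\right|
 =\sum_{j\ge1}\frac{s_i^j}{j\,(x-x^*)^j}.
\]
Suppose that $\mathcal A$ contains all real multiples of $(x-x^*)^{-l}$
for $l<j$, and let $c\in\R$. Subtract the first $j-1$ terms of the
series, multiply by the integer part of $cj/s_i^j$, and let
$i\to\infty$. We get $c(x-x^*)^{-j}\in\mathcal A$. By induction
$\mathcal A$ contains all real polynomials in $(x-x^*)^{-1}$, and these
are dense.
\end{proof}

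The effect of adding fixed point masses is well known when the
recurrence coefficients converge \cite{NEV}. We need two statements for
general measures.

\begin{lemma}\label{masses}
Let $\alpha$ be a positive measure whose support consists of $d$ points
of $(-R,R)$. Let the $\tau_i$ have bounded norms, and supports at a
distance at least $\delta>0$ from $\supp\alpha$. Let $n_i\to\infty$.

(a) If $Q$ is a real polynomial of degree $d$ vanishing on
$\supp\alpha$, then
\[
 J_{n_i+d}(\tau_i+\alpha)-J_{n_i}(Q^2\tau_i)\to0\quad\mbox{entrywise.}
\]

(b) If $a_{n_i}(\tau_i)\to0$, there are positive measures $\alpha_i$ on
$\supp\alpha$ with $\|\alpha_i\|\to0$ and
$a_{n_i+d}(\tau_i+\alpha_i)\to0$, and with the following property. Up
to $o(1)$ in the entries, the corner of order $n_i+d$ of the Jacobi
matrix of $\tau_i+\alpha_i$ is the direct sum of the corner of order
$n_i$ for $\tau_i$ and the $d\times d$ Jacobi matrix of $\alpha$.
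\end{lemma}

\begin{proof}
Both parts rest on one observation. Suppose that a polynomial of degree
$m$ with positive leading coefficient has norm $1+o(1)$, and that its
projection on $\mathcal P_m$ has norm $o(1)$. Then it is within $o(1)$
of $p_m$ in norm.

(a) We may take $Q$ monic. The polynomial
$u=Q\,p_m(\cdot\,;Q^2\tau_i)$ is a unit vector of $L^2(\tau_i+\alpha)$
orthogonal to $Q\mathcal P_m$. Fix $\eta>0$. For each $r\in\supp\alpha$
choose a polynomial $\ell_r$ equal to $1$ at $r$ and to $0$ on the rest
of $\supp\alpha$, with $|\ell_r|\le\eta$ on all the $\supp\tau_i$. If
$m$ is large and $q\in\mathcal P_{m+d}$, then
$q-\sum_rq(r)\ell_r\in Q\mathcal P_m$. Since $u$ vanishes on
$\supp\alpha$,
\[
 |\langle u,q\rangle|\le\sum_r|q(r)|\,\eta\,\|\tau_i\|^{1/2}
 \le C\eta\|q\|,
\]
with $C$ independent of $i$, $m$ and $\eta$. Thus
$\|u-p_{m+d}(\cdot\,;\tau_i+\alpha)\|\to0$ as $m\to\infty$, uniformly
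in $i$. The assertion follows by taking matrix elements of $x$.

(b) Write $n=n_i$, and let $p_n$, $a_n$ and $\mathcal K_n$ refer to
$\tau_i$. For $x\in\supp\alpha$,
\[
 \delta^2\mathcal K_n(x,x)\le\int(x-y)^2\mathcal K_n(x,y)^2d\tau_i(y)
 =a_n^2\big(p_n(x)^2+p_{n-1}(x)^2\big).
\]
So $\mathcal K_n(x,x)\le2\delta^{-2}a_n^2p_n(x)^2$ for large $i$. Put
$\alpha_i=a_n^{-1}p_n^{-2}\alpha$. Then
\[
 \int q^2d\alpha_i\le2\delta^{-2}a_n\int q^2d\tau_i,
 \qquad q\in\mathcal P_n,
\]
and in particular $\|\alpha_i\|\to0$. On the other hand, the
polynomials $u_j=a_n^{1/2}p_n\,p_j(\cdot\,;\alpha)$, $0\le j<d$, are
orthonormal in $L^2(\alpha_i)$ and tend to $0$ in $L^2(\tau_i)$. Thus,
in $L^2(\tau_i)\oplus L^2(\alpha_i)$, the space $\mathcal P_n$ lies
asymptotically in the first summand and the $u_j$ in the second. By the
observation, $p_0,\ldots,p_{n-1},u_0,\ldots,u_{d-1}$ are within $o(1)$
of the first $n+d$ orthonormal polynomials of $\tau_i+\alpha_i$. This
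gives the corner. Finally, $xu_{d-1}$ is within $o(1)$ of the span of
the $u_j$, so $a_{n+d}(\tau_i+\alpha_i)\to0$.
\end{proof}

\section{Limit points of the recurrence coefficients and Rakhmanov
densities for a generic weight}

Write $\mu=\mu_{ac}+\mu_{sc}+\mu_{pp}$ and $\mu_c=\mu_{ac}+\mu_{sc}$.
For $\eps>0$, let $\mathcal L_\eps=\mathcal L_\eps(\mu)$ be the set of
all limits of sequences $J_{n_i}(\tau_i)$ with
\[
 n_i\to\infty,\qquad\supp\tau_i\subset S,\qquad\|\tau_i-\mu\|<\eps .
\]
This set is closed and shift invariant, and it increases with $\eps$.
We first show that it contains matrices with arbitrary behaviour in the
gaps of a compact set. We then show that such behaviour determines a
matrix to any desired accuracy.

\begin{lemma}\label{realize}
Let $F\subset K$ be compact with
$\mu_c(\R\setminus F)<\eps<\|\mu_c\|$. For every gap $\Gamma$ of $F$
choose $y_\Gamma\in\overline\Gamma$ and a sign $\sigma_\Gamma$. Then
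some $W\in\mathcal L_\eps$ is reflectionless on $F\cap\Sigma$, has
$\supp\rho\subset F$, and satisfies (\ref{step}) and
$\nu_{-\sigma_\Gamma}(\Gamma)=0$ for every $\Gamma$.
\end{lemma}

\begin{proof}
All these conditions pass to limits, also when the $y_\Gamma$ vary and
converge. By compactness it suffices to treat finitely many gaps
$\Gamma_1<\dots<\Gamma_k$, with interior points $y_j$ and signs
$\sigma_j$. Take $\delta>0$ such that the $y_j$ are at distance at
least $2\delta$ from $F$, and take $\kappa$ from Lemma \ref{control}.
Let $0<\eta<\delta$, and let $F_\eta$ be the closed
$\eta$-neighbourhood of $F$.

Choose a finite set $Y$ of atoms of $\mu$ with
$\mu_{pp}(\R\setminus Y)+\mu_c(\R\setminus F)<\eps$. Each $C_j$
contains a point of $F$, which is an accumulation point of $S$. So we
can choose $X\subset(S\cap F_\eta)\setminus Y$ with $\kappa$ points in
each $C_j$. Since $\mu_c\neq0$, the set $K$ has an accumulation point
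$x^*$. Remove from $F$ a small open neighbourhood of
$X\cup Y\cup\{x^*\}$. We obtain a compact set $E$ with
$|F\setminus E|<\eta$ such that $\lambda_0=\mu_c|_E$ is nonzero and
\begin{equation}\label{close}
 \|\mu-\lambda_0-\mu|_Y\|<\eps .
\end{equation}
Let $T$ be the constant of Lemma \ref{control} for $E$ and $X$.

The family $\{h_t:|t|\le T\}$ is compact in $C(E)$. Apply Lemma
\ref{runge} to a finite net of it and take a common denominator. We get
polynomials $Q_0,Q_1,\ldots,Q_s$ without zeros on $E$ such that, for
each $|t|\le T$,
\begin{equation}\label{net}
 \max_E\big|\log(Q_l^2/Q_0^2)-h_t\big|<\eta
 \quad\mbox{for some }l\ge1 .
\end{equation}
Move the zeros of each $Q_l$, $l\ge1$, slightly to distinct points of
$S\setminus(E\cup X\cup Y)$. Then multiply all of $Q_0,\ldots,Q_s$ by
$\prod_{r\in Y}(x-r)$. Eq.~(\ref{net}) is preserved.

Since $T$ does not depend on $\lambda$, we may now apply Lemma
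\ref{control} with $\lambda=Q_0^2\lambda_0$. For each large $n$ it
gives a measure
\[
 \tau_n=e^{h_{t(n)}}Q_0^2\lambda_0+\vartheta_n,\qquad|t(n)|\le T,\quad
 \supp\vartheta_n=X,\quad\|\vartheta_n\|\to0 .
\]
For $J_n(\tau_n)$, the function $G$ is analytic and strictly increasing
on the open interval $\Gamma_j\setminus F_\eta$, and it vanishes at
$y_j$. So $\nu$ has no mass in that interval except at $y_j$, and
\begin{equation}\label{prop}
 \supp\rho\subset F_\eta,\qquad G(y_j)=0,\qquad
 \nu_{-\sigma_j}(\Gamma_j\setminus F_\eta)=0 .
\end{equation}
Pass to a subsequence along which $t(n)$ converges, the index $l$ in
(\ref{net}) is constant, and $J_n(\tau_n)\to W_\eta$. Then $W_\eta$
satisfies (\ref{prop}). It is reflectionless on $E\cap\Sigma$ by Lemma
\ref{remling}(a).

Write $Q=Q_l$ and put
\[
 \widehat\tau_n=\lambda_0+Q^{-2}\vartheta_n+\alpha,\qquad
 \alpha=\mu|_Y+\eps'\sum_{Q(r)=0}\delta_r .
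\]
These measures are supported in $S$. By (\ref{close}),
$\|\widehat\tau_n-\mu\|<\eps$ for a small fixed $\eps'>0$ and large
$n$. Lemma \ref{masses}(a) gives
\[
 J_{n+\deg Q}(\widehat\tau_n)-J_n(Q^2\lambda_0+\vartheta_n)\to0 .
\]
By (\ref{net}), $Q^2\lambda_0+\vartheta_n=e^h\tau_n$ with
$\|h\|_\infty\le\eta$. Lemma \ref{fisher} now shows that
$\mathcal L_\eps$ contains a matrix whose entries are within $R\eta$ of
those of $W_\eta$.

Any limit point $W$ of $W_\eta$ as $\eta\to0$ therefore belongs to
$\mathcal L_\eps$. It has the required properties by (\ref{prop}) and
Lemma \ref{remling}(b).
\end{proof}

\begin{lemma}\label{approx}
Let $W\in\mathcal R(K,\Sigma)$ be irreducible, let $\mathcal V$ be an
open neighbourhood of $W$ in $\mathcal J$, and let $\eps>0$. There
exist
\begin{itemize}
\item a compact $E\subset\Sigma$ with $\mu_{ac}(\R\setminus E)<\eps$,
which is empty if $|\Sigma|=0$,
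\item a finite $X\subset K$ containing $\min K$ and $\max K$,
\item a point $y_\Gamma\in\Gamma$ and a sign $\sigma_\Gamma$ for each
gap $\Gamma$ of $E\cup X$,
\end{itemize}
with the following property. Let $\xi^*$ be $1/2$ on $E$, $0$ to the
left of $K$, $1$ to the right of $K$, and given by (\ref{step}) on
these gaps. Then $\mathcal V$ contains every $V\in\mathcal J$ which is
reflectionless on $E$ and satisfies
\begin{equation}\label{cond}
 \xi^V=\xi^*\ \mbox{a.e.},\qquad
 \nu^V_{-\sigma_\Gamma}(\{y_\Gamma\})=0\ \mbox{ for all }\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
We first arrange that $\nu_+$ and $\nu_-$ have no common atom. A common
atom produces an eigenvector $u$ of $W$ with $u_0=0$. Let $W(s)$ be the
Toda flow starting at $W$. It is continuous and preserves
irreducibility, the spectrum and the reflectionless property
\cite[Theorem 4.3]{OR}. It is implemented by unitary operators, under
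which an eigenvector evolves by $\dot u_k=a_{k+1}u_{k+1}-a_ku_{k-1}$
\cite[Chapter 12]{TES}. Where $u_0(s)=0$, the eigenvalue equation gives
$\dot u_0=2a_1u_1\ne0$. So the zeros of $u_0(s)$ are isolated. The
eigenvalues are simple and at most countable. Hence we may replace $W$
by a matrix $W(s)\in\mathcal V$ without common atoms.

Since $\mathcal J$ is compact and $W$ is irreducible, the data of $W$
have a weakly open neighbourhood $\mathcal U$ such that every matrix in
$\mathcal J$ with data in $\mathcal U$ lies in $\mathcal V$. Choose $E$
as in the statement and such that $\nu|_E$ is absolutely continuous.
Then $\nu_\pm|_E=\frac12\nu|_E$.

There is a partition $\R=B_+\cup B_-$ into finite unions of intervals,
with $\nu(\partial B_\pm)=0$, such that the measures
\[
 \widetilde\nu_\pm=\tfrac12\nu|_E+\nu|_{B_\pm\setminus E}
\]
satisfy $(b_0,\widetilde\nu_+,\widetilde\nu_-)\in\mathcal U$. Indeed,
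divide $[-R,R]$ into short intervals. In each of them, split the
continuous part of $\nu|_{\R\setminus E}$ in the proportion prescribed
by $\nu_+$ and $\nu_-$, and assign each atom to the measure to which it
belongs. Then approximate the resulting Borel sets in $\nu$-measure by
finite unions of intervals whose endpoints are not atoms.

Now we round off $\xi$ as in \cite[Section 3]{PR}. Let $X_N\subset K$
be a finite $1/N$-dense subset containing $\min K$, $\max K$ and the
endpoints of all gaps of $K$ of length at least $1/N$. A gap $\Gamma$
of $E\cup X_N$ either has length at most $3/N$ or is a gap of $K$.
Choose $y_\Gamma\in\Gamma$ with
\[
 \Big|\int_\Gamma(\chi_{(-\infty,y_\Gamma)}-\xi)\,dx\Big|\le|\Gamma|/N,
\]
and define $\sigma_\Gamma$ by $y_\Gamma\in B_{\sigma_\Gamma}$. On a gap
of $K$ the function $\xi$ already has the form (\ref{step}), and on $E$
it equals $1/2$. So the resulting functions $\xi_N^*$ converge weakly
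to $\xi$.

Suppose that no $N$ works. Then there are matrices
$V_N\notin\mathcal V$, reflectionless on $E$, which satisfy
(\ref{cond}) for $\xi_N^*$. At each point of $X_N\setminus E$ the
function $\xi_N^*$ jumps from $0$ to $1$. Hence $1/G^{V_N}$ is
meromorphic outside $E$, with poles only at the $y_\Gamma$. By
(\ref{cond}), $\nu_\pm^{V_N}$ vanishes on $B_\mp\setminus E$.

Let $V\notin\mathcal V$ be a limit point of the $V_N$. It has the Krein
function $\xi$, and hence the same $b_0$ and $\nu$ as $W$. It is
reflectionless on $E$, so $\nu^V_\pm|_E=\frac12\nu|_E$. Also
$\nu_\pm^V$ vanishes on the open set
$(\operatorname{int}B_\mp)\setminus E$. Thus
$\nu_\pm^V=\widetilde\nu_\pm$ and $V\in\mathcal V$, a contradiction.
\end{proof}

Let $\mathcal G=\{g\in L^1(\mu):g>0\ \mu\mbox{-a.e.}\}$. In the closed
cone of nonnegative functions, $\mathcal G$ is the intersection of the
open sets $\{g:\mu(g=0)<1/m\}$. It is therefore a Baire space.

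\begin{theorem}\label{T1}
Let $\mu$ be a finite positive measure on $\R$ with compact infinite
support. Let $\mathcal R(K,\Sigma)$ be the set of $W\in\mathcal J$
which have their spectrum in $K$ and are reflectionless on $\Sigma$.
There is a dense $G_\delta$ set $\mathcal G_0\subset\mathcal G$ such
that
\[
 \Lim(g\mu)=\mathcal R(K,\Sigma)\qquad\mbox{for all }g\in\mathcal G_0 .
\]
\end{theorem}

\noindent\textbf{Remark.} The measures $g\mu$, $g\in\mathcal G$, are
the spectral measures of the cyclic vectors of multiplication by $x$ in
$L^2(\mu)$. So the theorem determines all the right limits of all the
half-line Jacobi matrices unitarily equivalent to a given bounded one.

\begin{proof}
The inclusion $\Lim(g\mu)\subset\mathcal R(K,\Sigma)$ holds for every
$g\in\mathcal G$, by items 2 and 3 of the Introduction. For the
converse we first prove that
\begin{equation}\label{incl}
 \mathcal R(K,\Sigma)\subset\mathcal L_\eps(\mu)
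 \qquad\mbox{for all }\eps>0 .
\end{equation}
Let $W\in\mathcal R(K,\Sigma)$ and let $\mathcal V$ be an open
neighbourhood of $W$. It suffices to show that $\mathcal V$ meets
$\mathcal L_\eps$ for small $\eps$.

\emph{The case $|\Sigma|>0$.} Here $W$ is irreducible, and we may
assume $\eps<\|\mu_c\|$. Take $E$, $X$, $y_\Gamma$, $\sigma_\Gamma$ and
$\xi^*$ from Lemma \ref{approx}. There are only countably many
$y_\Gamma$. So some compact Lebesgue null set $E'\subset K$ avoids them
and satisfies
\[
 \mu_{ac}(\R\setminus E)+\mu_{sc}(\R\setminus E')<\eps .
\]
Put $F=E\cup X\cup E'$. On each gap of $F$ the function $\xi^*$ has the
form (\ref{step}), and the $y_\Gamma$ lie in different gaps of $F$.
Give the gap containing $y_\Gamma$ the sign $\sigma_\Gamma$, and give
the other gaps any sign. Lemma \ref{realize} yields
$V\in\mathcal L_\eps$ which is reflectionless on $E$, has $\xi^V=\xi^*$
outside $F$, and satisfies the second condition in (\ref{cond}). On $E$
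both $\xi^V$ and $\xi^*$ equal $1/2$, and $|F\setminus E|=0$. Hence
(\ref{cond}) holds and $V\in\mathcal V$.

\emph{The case $|\Sigma|=0$.} We proceed in three steps.

(i) For every singular $\mu$ with compact infinite support and every
$\eps>0$, some element of $\mathcal L_\eps(\mu)$ has $a_0=0$. If
$\mu_c\ne0$, apply Lemma \ref{realize} to a compact null set $F$ which
carries most of $\mu_c$, with each $y_\Gamma$ at the left end of
$\Gamma$. Then $\xi=0$ a.e.\ to the left of $\max F$, so $\rho$ is a
point mass and $a_0=0$. If $\mu_c=0$, let $Y$ consist of the $n$
heaviest atoms and put $\tau=\mu|_Y+s\mu$. The monic orthogonal
polynomial of degree $n$ has squared norm $O(s)$ as $s\to0$, while the
norm for degree $n-1$ is bounded below. So $a_n(\tau)\to0$, and it
remains to let $n\to\infty$ with $s=s(n)$ small.

(ii) On any given finite range of indices, $W$ can be approximated by a
direct sum of finitely many finite Jacobi matrices, each with positive
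off-diagonal entries and with spectrum in $K$. If $W$ is not
irreducible, it is a direct sum of finite and one-sided blocks, and
finitely many of them meet the range. For a one-sided block,
approximate its spectral measure by finitely supported measures on $K$.
If $W$ is irreducible, use Lemma \ref{approx}, where now $E=\emptyset$.
The measure $\rho$ belonging to $\xi^*$ has support $X$, and the
corresponding $\nu$ has the $\#X-1$ atoms $y_\Gamma$. Assign $y_\Gamma$
to $\nu_{\sigma_\Gamma}$. These are the data of a Jacobi matrix of
order $\#X$, whose spectrum must be $X$. Extended by zeros, it
satisfies (\ref{cond}), so it is as close to $W$ as we wish.

(iii) Choose a finite set $Y$, containing a point of $K$, with
$\mu_{pp}(\R\setminus Y)<\eps/2$. Move the eigenvalues of the blocks in
(ii) slightly to distinct points of $S\setminus Y$. The blocks are then
the Jacobi matrices of measures $\alpha^1,\ldots,\alpha^r$ with
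disjoint finite supports. Let $U$ be an open neighbourhood of these
supports with $\mu(U)<\eps/2$ and $\overline U\cap Y=\emptyset$. The
measure $\mu|_{\R\setminus U}$ is singular and has infinite support.
Applying (i) to it, we get $n_i\to\infty$ and measures $\tau_i$ on
$S\setminus U$ with $\|\tau_i-\mu\|<3\eps/4$ and
$a_{n_i}(\tau_i)\to0$. Now apply Lemma \ref{masses}(b) successively
with $\alpha^1,\ldots,\alpha^r$. We obtain an element of
$\mathcal L_\eps(\mu)$ in which these blocks appear consecutively. A
shift of it lies in $\mathcal V$ if the range in (ii) is long enough
and the approximations are good enough. This proves (\ref{incl}).

\emph{The category argument.} Let $\mathcal V$ run over the members of
a countable base of $\mathcal J$ which meet $\mathcal R(K,\Sigma)$. For
$N\ge1$ put
\[
 O(\mathcal V,N)=\{g\in\mathcal G:J_n(g\mu)\in\mathcal V
 \mbox{ for some }n\ge N\}.
\]
This set is open, because $J_n(\tau)$ is weakly continuous in $\tau$.

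To see that it is dense, let $g_0\in\mathcal G$ and $\eps>0$. The
measure $g_0\mu$ has the same $S$, $K$ and $\Sigma$ as $\mu$. By
(\ref{incl}) there are $n\ge N$ and $\tau$ supported in $S$ with
$\|\tau-g_0\mu\|<\eps$ and $J_n(\tau)\in\mathcal V$. Write
$\tau=f\mu+\tau^\perp$ with $\tau^\perp\perp\mu$, so that
$\|f-g_0\|_{L^1(\mu)}+\|\tau^\perp\|<\eps$. Since
$\supp\tau^\perp\subset S$, the measure $\tau^\perp$ is a weak limit of
measures $f_l\mu\ge0$ of the same mass. For large $l$, the function
$f+f_l+1/l$ belongs to $O(\mathcal V,N)$ and is within $\eps$ of $g_0$.

The intersection $\mathcal G_0$ of all the $O(\mathcal V,N)$ is thus a
dense $G_\delta$. For $g\in\mathcal G_0$, every element of
$\mathcal R(K,\Sigma)$ is a limit point of $J_n(g\mu)$.
\end{proof}

\begin{corollary}\label{C1}
For $g\in\mathcal G_0$, the weak limit points of the Rakhmanov
densities of $g\mu$ are exactly the probability measures $\rho$ on $K$
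with
\begin{equation}\label{hilb}
 \mathrm{p.v.}\int\frac{d\rho(y)}{y-x}=0\quad\mbox{for a.e. }x\in\Sigma .
\end{equation}
For continuous $h$, the limit points of the Fisher information $I_n(0)$
of the family $e^{\theta h}g\mu$ are exactly the variances of $h$ under
these measures.
\end{corollary}

\begin{proof}
The limit points are the measures $\rho^W$ with
$W\in\mathcal R(K,\Sigma)$. They satisfy (\ref{hilb}), which says that
$\xi=1/2$ a.e.\ on $\Sigma$.

Conversely, given such a $\rho$, define $b_0$ and $\nu$ by (\ref{G}).
Put $\nu_-=\frac12\nu|_K$ and $\nu_+=\nu-\nu_-$. The Jacobi matrix with
these data is reflectionless on $\Sigma$. Up to factors of $\pm a_1$,
the entries of its resolvent at the sites $0$ and $1$ are $G$,
$M_+G=-1-M_-G$ and $M_-M_+G$. All are analytic outside $K$, so the
spectrum lies in $K$. If the matrix is finite or one-sided, complete it
by a constant diagonal with value in $K$. The last assertion follows
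from (\ref{var}).
\end{proof}

\begin{corollary}\label{C2}
For $g\in\mathcal G_0$, the set $\Sigma$ is, up to null sets, the
largest set on which all the right limits of $g\mu$ are reflectionless.
\end{corollary}

\begin{proof}
Take $\xi=1/2$ on $\Sigma$, $\xi=1$ to the right of $K$, and $\xi=0$
elsewhere. By Corollary \ref{C1} this is the Krein function of a right
limit.
\end{proof}

\section{Limit points for singular measures and for the Nevai class}

We now consider the two extreme cases. For a singular measure the
reflectionless condition is empty, and Theorem \ref{T1} and Corollary
\ref{C1} take the following form.

\begin{corollary}\label{C3}
Let $\mu$ be singular and $g\in\mathcal G_0$. Every two-sided Jacobi
matrix with spectrum in $K$ is a right limit of $g\mu$. Every
probability measure on $K$ is a limit point of its Rakhmanov densities.
For continuous $h$, the limit points of $I_n(0)$ fill the interval
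$[0,\frac14(\max_Kh-\min_Kh)^2]$.
\end{corollary}

At the other extreme is the Nevai class, by which we mean the measures
for which both $a_n$ and $b_n$ converge. It contains singular measures
supported on a whole interval \cite{LUB,TOT}, and Corollary \ref{C3}
applies to them. Part (d) of the next theorem shows that their
convergence can be destroyed even by weights uniformly close to $1$.

\begin{theorem}\label{T2}
For a finite positive measure $\mu$ on $\R$ with compact infinite
support, the following are equivalent.

(a) $K$ is an interval or a point, and $\mu'>0$ a.e.\ on $K$.

(b) $g\mu$ is in the Nevai class for every $g\in\mathcal G$.

(c) The Rakhmanov densities of $g\mu$ converge weakly for a nonmeagre
set of $g\in\mathcal G$.

(d) For every bounded real Borel function $h$ there are arbitrarily
small $\theta\ne0$ such that $e^{\theta h}\mu$ is in the Nevai class.
\end{theorem}

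\begin{proof}
That (a) implies (b) is the Denisov--Rakhmanov theorem; if $K$ is a
point it follows from item 2 of the Introduction. Clearly (b) implies
(c) and (d).

Assume (c). A nonmeagre set meets $\mathcal G_0$, so only one
probability measure on $K$ satisfies (\ref{hilb}). Consider the two
Krein functions which equal $1/2$ on $\Sigma$ and equal $0$,
respectively $1$, on the rest of $[\min K,\max K]$. Both define such
measures, so they coincide a.e. This gives (a).

Assume (d). Taking $h=0$ we see that $a_n\to a$ and $b_n\to b$, and so
$K=[b-2a,b+2a]$ by Weyl's theorem. If $a=0$ we are done. Otherwise we
normalize to $a=1$, $b=0$. Every measure $e^{\theta h}\mu$ in the Nevai
class has the same limits, since it has the same $K$.

By (\ref{der}), the logarithmic derivative of the leading coefficient
of $p_n$ is $-h_{nn}/2$. Hence, again by (\ref{der}),
\[
 \partial_\theta\log a_{n+1}=\tfrac12(h_{n+1,n+1}-h_{nn}),\qquad
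 \partial_\theta b_n=a_{n+1}h_{n,n+1}-a_nh_{n,n-1}.
\]
By Lemma \ref{fisher} the right sides are Lipschitz in $\theta$,
uniformly in $n$. Thus
\[
 |b_n(\theta)-b_n(0)-\theta\,\partial_\theta b_n(0)|\le C\theta^2,
\]
and likewise for $\log a_{n+1}$. Let $n\to\infty$, and then let
$\theta\to0$ through the values given by (d). Both derivatives at
$\theta=0$ must tend to $0$ as $n\to\infty$.

This holds for every bounded $h$. Using the recurrence and
$(a_n,b_n)\to(1,0)$, we conclude that
\[
 u_n=p_{n+1}^2-p_n^2\qquad\mbox{and}\qquad v_n=2p_np_{n+1}-xp_n^2
\]
tend to $0$ weakly in $L^1(\mu)$. By the Dunford--Pettis theorem they
are uniformly integrable. Eliminating $p_{n+1}$ gives
\[
 (4-x^2)p_n^4=v_n^2+(2xv_n-4u_n)p_n^2 .
\]
Hence $p_n^2\le C_\Delta(|u_n|+|v_n|)$ on each compact interval
$\Delta\subset(-2,2)$. So a subsequence of $p_n^2\chi_\Delta$ converges
weakly in $L^1(\mu)$. But $p_n^2\mu$ converges to the arcsine law
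$dx/(\pi\sqrt{4-x^2})$, the spectral measure of the constant limit
matrix. The arcsine law is therefore absolutely continuous with respect
to $\mu$, which is (a).
\end{proof}

\section{Conclusions and open problems}

For every finite positive measure on $\R$ with compact infinite
support, we have determined the limit points of the recurrence
coefficients and of the Rakhmanov densities under a generic positive
integrable weight. They depend only on $K$ and $\Sigma$, and the
restrictions found by Last and Simon and by Remling are the only ones.
We have also shown that the Denisov--Rakhmanov hypothesis is necessary
and sufficient for convergence which survives all small bounded changes
of the weight.

Several questions remain. Theorem \ref{T1} imposes no upper or lower
bound on $g$, and by Lemma \ref{fisher} it cannot hold in general for
weights uniformly close to $1$. We do not know the exact set of right
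limits that can be reached with $\|\log g\|_\infty$ below a given
constant. Nor do we know which subsets of $\mathcal R(K,\Sigma)$ occur
as $\Lim(g\mu)$ for nongeneric $g$. Finally, the compactness of the
support enters through (\ref{lip}) and (\ref{phase}). It would be
interesting to have an analogue for the rescaled Rakhmanov densities of
weights of Laguerre or Wilson type.

\end{document}
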